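# Cross-validation for quantum tomography: merging incompatible protocols at additive cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography protocols tuned to different priors may require incompatible measurements, so they cannot be tried in turn on the same copies. We show that they can nevertheless be merged. Given any $J$ protocols on $n$ copies, we construct one measurement on $n+q$ copies whose mean infidelity on every pure state is at most $1+\varepsilon$ times that of the best protocol for that state, plus $(1+1/\varepsilon)\log J/(q+1)$. For mixed states with a known rank bound $r$, the remainder is $(\varepsilon r^2+C_\varepsilon(1+\log J))/q$. Neither remainder depends on $n$ or on the dimension. The same bounds limit the value of classical or quantum side information, with its Holevo information in place of $\log J$. The measurements are collective, and we make no claim of computational efficiency.

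## I. Introduction

A tomographic experiment involves two choices: what to measure, and which state to report. We call the pair a *protocol*. A protocol on $n$ copies of a $d$-dimensional system is a finite POVM $\{M_x\}$ on $(\mathbb C^d)^{\otimes n}$, with a density matrix $\sigma_x$ for each outcome. We judge it by the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and define its *risk* at the true state $\rho$ as

$$
R(\rho)=\sum_x \operatorname{Tr}(M_x\rho^{\otimes n})\,\big(1-F(\rho,\sigma_x)\big).
$$

Once a prior on $\rho$ is fixed, one can ask for the smallest average risk. Bagan *et al.* found the optimal protocol for isotropic qubit priors [1]. Kueng and Ferrie bounded the best average fidelity of any estimator, for every distribution and dimension, and proposed such bounds as benchmarks [2].

Both the benchmark and the protocol attaining it belong to one prior. An experimenter usually has many plausible priors, each with its own best protocol. This raises the problem studied here:

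> Given protocols with risks $R_1,\dots,R_J$, find a single protocol whose risk is close to $\min_j R_j(\rho)$ for every $\rho$.

Classically, hold-out validation solves this. One runs all $J$ procedures on the same $n$ samples and compares their outputs on $O(\log J)$ fresh ones.

The first step has no quantum counterpart, because one protocol destroys the copies that the next one needs. Knowing in advance which measurement to make can indeed matter a great deal. A single bit can unlock an arbitrarily large amount of accessible information [3], and every incompatible family of measurements has an advantage in some discrimination task [4]. We show that the conclusion of the classical argument survives anyway.

## II. Summary of Results

Running the protocols separately takes $Jn$ copies. For pure states, one can do better by threshold search [5] or best observable selection [6, Theorem A.2], applied to the observables $\sum_xM_x^{(j)}\otimes\sigma_x^{(j)}$. This finds a protocol within $\delta$ of the best using $O(n\log J/\delta^2)$ copies. These are the closest results we know, and their overhead *multiplies* $n$. The quantum OR lemma and event finding [7, 8] do act on a single register, but they address threshold problems and lose a constant factor in success probability. In the theorems below, the overhead is *added* to $n$ and the factor in front of the risk is arbitrarily close to one.

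We work in a setting more general than a list. An *advised protocol* is a finite POVM $\{O_x\}$ on $\mathcal A\otimes(\mathbb C^d)^{\otimes n}$, with estimates $\sigma_x$. The finite-dimensional register $\mathcal A$ holds an advice state $\tau$, which may depend on $\rho$ in any way. We write $R(\rho|\tau)$ for the risk on input $\tau\otimes\rho^{\otimes n}$.

Fix a reference state $\bar\tau$ on $\mathcal A$. The *cost* of the advice is

$$
K=D(\tau\|\bar\tau)=\operatorname{Tr}\tau(\log\tau-\log\bar\tau),
$$

with natural logarithms. A list with weights $w_j$ is the case

$$
O_{(j,x)}=|j\rangle\langle j|\otimes M^{(j)}_x,\qquad \bar\tau=\sum_jw_j|j\rangle\langle j|.
$$

Here the advice $|j\rangle\langle j|$ has risk $R_j(\rho)$ and cost $\log(1/w_j)$.

The protocols we construct receive no advice. They depend on $\{O_x,\sigma_x\}$ and $\bar\tau$, but not on $\rho$ or $\tau$. Their risk is denoted $\hat R$.

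### A. Pure states

Let $V_x\ge0$ be operators whose sum $S$ is invertible. Following Beigi and Tomamichel [9], define their *quotient measurement* by

$$
E_x=\int_0^\infty (S+t)^{-1}V_x(S+t)^{-1}\,dt. \tag{1}
$$

These operators are positive and sum to the identity.

Put $M_x=\operatorname{Tr}_{\mathcal A}[(\bar\tau\otimes 1)O_x]$ and $H_x=1-\sigma_x$. Our protocol draws $m$ uniformly from $\{0,\dots,q\}$. It then performs the quotient measurement of

$$
V_x=M_x\otimes\big(e^{-\eta H_x}\big)^{\otimes m} \tag{2}
$$

on $n+m$ copies and reports $\sigma_x$. Training and validation thus take place in one joint measurement.

**Theorem 1.** *Let $\eta>0$ and $n,q\ge0$. For every pure state $\rho$ and every advice state $\tau$, this protocol satisfies*

$$
\hat R(\rho)\le\frac{\eta R(\rho|\tau)+K/(q+1)}{1-e^{-\eta}}
\le(1+\eta)R(\rho|\tau)+\Big(1+\frac1\eta\Big)\frac{K}{q+1}.
$$

*The same holds for all mixed $\rho$ if infidelity is replaced by any loss $\operatorname{Tr}(\rho H_x)$ with $0\le H_x\le1$.*

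The first inequality is the classical guarantee for exponential weights [10], with the same constants.

As an example, suppose a protocol learns some class of pure $N$-qubit states to mean infidelity $\delta$ from $n$ copies. There are $2^{O(N^2)}$ Clifford unitaries. So the same class, rotated by an unknown Clifford unitary, can be learned to mean infidelity $2\delta$ from $n+O(N^2/\delta)$ copies.

### B. Mixed states

The fidelity of two mixed states is not the expectation of an observable, so validation is harder. The spare copies must assess an estimate more accurately than they could estimate the state themselves. Our main technical result is that they can.

**Theorem 2.** *Fix $0<\varepsilon\le1$, $q\ge1$ and a rank bound $r\le d$. For every advised protocol on $n$ copies and every $\bar\tau$, there is a protocol on $n+q$ copies such that*

$$
\hat R(\rho)\le(1+\varepsilon)R(\rho|\tau)+\frac{\varepsilon r^2+C_\varepsilon(1+K)}{q} \tag{3}
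$$

*for all $\rho$ of rank at most $r$ and all $\tau$. The constant $C_\varepsilon$ depends only on $\varepsilon$. A second protocol satisfies (3) with the last term replaced by $C(r^2/\varepsilon^5+K/\varepsilon)/q$, where $C$ is an absolute constant.*

The worst-case infidelity of rank-$r$ tomography is of order $rd/n$ [11, 12]. The small coefficient of $r^2$ in (3) is what makes the bound useful at full rank with $q\ll n$.

If the competitor is scored by relative entropy, no rank bound is needed.

**Theorem 3.** *Suppose all $\sigma_x$ are invertible, and replace $e^{-\eta H_x}$ by $\sqrt{\sigma_x}$ in (2). Then, for all $\rho$ and $\tau$,*

$$
\hat R(\rho)\le\sum_x\operatorname{Tr}\big[O_x(\tau\otimes\rho^{\otimes n})\big]\,D(\rho\|\sigma_x)+\frac{2K}{q+1}.
$$

This is an analogue of the classical bounds of Hellinger risk by relative entropy [13].

### C. Consequences for average fidelity

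Fix a prior, and let $R_n^*$ be the infimum of the average risk over $n$-copy protocols. Suppose side information $\tau_\rho$ is supplied before the measurement, and let $R_n^{\rm adv}$ be the corresponding infimum over advised protocols. Write $\chi=\mathbb E_\rho D(\tau_\rho\|\mathbb E_\rho\tau_\rho)$ for its Holevo information.

**Corollary 1.** *For every prior on pure states,*

$$
\sqrt{R^*_{n+q}}\le\sqrt{R_n^{\rm adv}}+\sqrt{\frac{\chi}{q+1}}.
$$

*For every prior on states of rank at most $r$,*

$$
R^*_{n+q}\le(1+\varepsilon)R_n^{\rm adv}+\frac{\varepsilon r^2+C_\varepsilon(1+\chi)}q.
$$

So at fixed accuracy, a bit or qubit of knowledge about a pure state is worth only a bounded number of copies, whichever measurement it would have recommended.

The theorems also apply to continuous families of priors, through a net. For instance, they cover the Hilbert–Schmidt and Bures priors of [2] together with all other unitarily invariant ones.

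**Corollary 2.** *For all $0<\varepsilon\le1$, $n\ge1$ and $r\le d$, one protocol on $n+\lceil\varepsilon n\rceil$ copies satisfies*

$$
\mathbb E_\rho\hat R(\rho)\le(1+\varepsilon)R_n^*+\frac{\varepsilon r^2+C'_\varepsilon\, r\log(2rn)}{n}
$$

*simultaneously for all unitarily invariant priors on states of rank at most $r$.*

## III. Limits on Improvement

The logarithmic overhead is necessary, and so is some dependence on the rank in Theorem 2. Both facts already show up for fixed guesses, that is, for $n=0$.

**Proposition 1.**

*(a) There is $c>0$ such that, for arbitrarily large $J$, there are $J$ pure states with the following property. Every protocol on at most $c\log J$ copies has risk at least $1/8$ on one of them.*

*(b) Fix $q$ and let $d\to\infty$ through even values. There are two guesses such that every $q$-copy protocol has risk at least $3/4-o(1)$ on some state where one guess has infidelity $1/2$.*

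*Proof.* (a) Two Haar-random pure states have fidelity above $1/4$ with probability $(3/4)^{d-1}$. Hence there are $J=\lfloor(4/3)^{(d-1)/2}\rfloor$ states with pairwise fidelities at most $1/4$.

For small $c$ and $q\le c\log J$, the symmetric subspace has dimension $\binom{q+d-1}{q}\le J/2$. Any measurement then misidentifies a uniformly chosen member with probability at least $1/2$. The fidelities of an estimate with two members sum to at most $3/2$. So whenever the member closest to the estimate is the wrong one, the infidelity is at least $1/4$.

(b) Split a basis into halves with projectors $\Pi_1,\Pi_2$, and take the guesses $\sigma_j=2\Pi_j/d$. Choose $j$ uniformly and let $\rho=(\sigma_j+\pi)/2$, where $\pi$ is uniform on $s=\lfloor\sqrt d\rfloor$ random basis vectors from the other half. Then $F(\rho,\sigma_j)=1/2$.

The copies amount to $q$ classical samples. For either $j$, their law is within $o(1)$ of uniform. Thus the reported state $\sigma$ has $\mathbb E\operatorname{Tr}\Pi_j\sigma=1/2+o(1)$.

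Let $u$ be the weight of $\sigma$ on the unobserved part of the support of $\pi$. Then $\mathbb Eu\le s/(d/2-q)$. The triangle inequality for the trace norm gives

$$
\sqrt{F(\rho,\sigma)}\le\sqrt{\tfrac12\operatorname{Tr}\Pi_j\sigma}+\sqrt{q/s}+\sqrt u .
$$

Hence $\mathbb EF\le1/4+o(1)$. ∎

## IV. Proofs

We use that the logarithm is operator monotone and operator concave. We also use the operator Jensen inequality [14]: $\Psi(\log V)\le\log\Psi(V)$ for $V>0$ and unital positive maps $\Psi$. Throughout, we may assume $K<\infty$.

### A. Two lemmas on operator logarithms

Write $\mathsf E_\tau[V]=\operatorname{Tr}_{\mathcal A}[(\tau\otimes1)V]$, so that $M_x=\mathsf E_{\bar\tau}[O_x]$. Put $N_x=\mathsf E_\tau[O_x]$.

**Lemma 1.** *For every $V>0$ on a finite-dimensional space $\mathcal A\otimes\mathcal H$,*

$$
\mathsf E_\tau[\log V]\le\log\mathsf E_{\bar\tau}[V]+D(\tau\|\bar\tau). \tag{4}
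$$

*Consequently, for Hermitian $L_x$ on any finite-dimensional auxiliary space,*

$$
-\log\sum_xM_x\otimes e^{-L_x}\le K+\sum_xN_x\otimes L_x. \tag{5}
$$

*Proof.* By the asymptotic equipartition property [15, Chapter 6], there are states $\tau_m$ with

$$
\|\tau_m-\tau^{\otimes m}\|_1\to0,\qquad \tau_m\le e^{m(K+o(1))}\bar\tau^{\otimes m}.
$$

Monotonicity and Jensen's inequality give

$$
\mathsf E_{\tau_m}\big[\log V^{\otimes m}\big]\le\log\mathsf E_{\tau_m}[V^{\otimes m}]\le\log\big(\mathsf E_{\bar\tau}[V]^{\otimes m}\big)+m(K+o(1)).
$$

Since $\|\log V^{\otimes m}\|\le m\|\log V\|$, replacing $\tau_m$ by $\tau^{\otimes m}$ on the left costs $o(m)$. Evaluate in $\omega^{\otimes m}$ for an arbitrary state $\omega$, divide by $m$, and let $m\to\infty$. This proves (4).

For (5), take $V=\sum_xO_x\otimes e^{-L_x}$. Jensen's inequality gives $\log V\ge-\sum_xO_x\otimes L_x$. ∎

**Lemma 2.** *Let $E_x$ be the quotient measurement of $V_x$.*

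*(a) For all numbers $c_x>0$,*

$$
\log\sum_xc_xV_x\le\log S+\sum_x(c_x-1)E_x .
$$

*Now let $V_x=e^{-L_x}M_x$ for a POVM $M_x$ and real numbers $L_x$. Let $p_x=\operatorname{Tr}\omega E_x$ for a state $\omega$.*

*(b) We have $\sum_xL_xE_x\le-\log S$. Adding a common constant to the $L_x$ does not change $E_x$.*

*(c) If the $L_x$ depend smoothly on a real parameter, then*

$$
\sum_x\frac{\dot p_x^{\,2}}{p_x}\le\sum_xp_x\dot L_x^{\,2}.
$$

*Terms with $p_x=0$ have $\dot p_x=0$ and are omitted.*

*Proof.* (a) The operator (1) is the derivative of the logarithm at $S$ in the direction $V_x$. A concave function lies below its tangent.

(b) We have $\sum_xe^{L_x}E_x=\int(S+t)^{-2}dt=S^{-1}$. Apply Jensen's inequality. The second claim follows by rescaling $t$.

(c) Let $\Lambda$ be the column of blocks $e^{-L_x/2}\sqrt{M_x}$, so that $\Lambda^\dagger\Lambda=S$. Put $A_t=\Lambda(S+t)^{-1}\sqrt\omega$, with blocks $A_{t,x}$. Then $p_x=\int\|A_{t,x}\|_2^2\,dt$.

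Let $\dot L$ be block diagonal with entries $\dot L_x$. From $\dot\Lambda=-\frac12\dot L\Lambda$ and $\dot S=-\Lambda^\dagger\dot L\Lambda$ we get

$$
\dot A_t=\Big(\Lambda(S+t)^{-1}\Lambda^\dagger-\tfrac12\Big)\dot LA_t .
$$

The bracket has norm at most $1/2$, because $0\le\Lambda(S+t)^{-1}\Lambda^\dagger\le1$. By Cauchy–Schwarz, $\dot p_x^{\,2}\le4p_x\int\|\dot A_{t,x}\|_2^2\,dt$. Therefore

$$
\sum_x\frac{\dot p_x^{\,2}}{p_x}\le\int\|\dot LA_t\|_2^2\,dt=\sum_xp_x\dot L_x^{\,2}.\qquad∎
$$

### B. Proofs of Theorems 1 and 3

Let $S_m$ be the sum of the operators (2), and define

$$
\Phi_m=\operatorname{Tr}\big[\rho^{\otimes(n+m)}\log S_m\big].
$$

Since $S_0=1$, we have $\Phi_0=0$. Let $\mathbb E_m$ denote the expectation over the outcome $x$ when $m$ has been drawn.

*Proof of Theorem 1.* For pure $\rho$ the infidelity equals $\operatorname{Tr}\rho H_x$, so it suffices to treat such losses.

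Apply Jensen's inequality to the expectation over the last copy in $\Phi_{m+1}$. Then apply Lemma 2(a) with

$$
c_x=\operatorname{Tr}\rho e^{-\eta H_x}\le1-(1-e^{-\eta})\operatorname{Tr}\rho H_x .
$$

This gives

$$
\Phi_{m+1}\le\operatorname{Tr}\Big[\rho^{\otimes(n+m)}\log\sum_xc_xV_x\Big]\le\Phi_m-(1-e^{-\eta})\,\mathbb E_m\operatorname{Tr}\rho H_x .
$$

Summing over $m=0,\dots,q$ yields $(q+1)(1-e^{-\eta})\hat R(\rho)\le-\Phi_{q+1}$.

Now use (5) with $L_x=\eta\sum_{i=1}^{q+1}H_x^{(i)}$. It gives $-\Phi_{q+1}\le K+\eta(q+1)R(\rho|\tau)$, which proves the first inequality. The second follows from $1/(1-e^{-\eta})\le1+1/\eta$. ∎

*Proof of Theorem 3.* Apply (4) to the last copy, with the pair of states $\rho$ and $\sqrt\rho/\operatorname{Tr}\sqrt\rho$. The normalization cancels. Lemma 2(a) with $c_x=\operatorname{Tr}\sqrt\rho\sqrt{\sigma_x}$ then gives

$$
\Phi_{m+1}\le\Phi_m-\mathbb E_m[1-c_x]+\tfrac12\operatorname{Tr}\rho\log\rho .
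$$

Sum over $m$ and use (5) with $L_x=-\frac12\sum_{i=1}^{q+1}\log\sigma_x^{(i)}$. We obtain

$$
\frac1{q+1}\sum_{m=0}^q\mathbb E_m[1-c_x]\le\frac12\sum_x\operatorname{Tr}(N_x\rho^{\otimes n})D(\rho\|\sigma_x)+\frac K{q+1}.
$$

Finally, $c_x\le\sqrt{F(\rho,\sigma_x)}$ implies $1-F(\rho,\sigma_x)\le2(1-c_x)$. ∎

### C. A detailed proof of Theorem 2

We measure the spare copies first and use the result to score every possible outcome. The scores define a quotient measurement on the other $n$ copies. Because that measurement depends on the validation data, it could overfit them. We exclude this by a stability argument in the spirit of [16], based on Lemma 2(c).

The Bures distance between positive matrices is given by

$$
B(P,Q)^2=\operatorname{Tr}P+\operatorname{Tr}Q-2\|\sqrt P\sqrt Q\|_1 .
$$

It is a metric, and it equals the minimum of $\|X-X'\|_2$ over factorizations $P=XX^\dagger$, $Q=X'X'^\dagger$ [17].

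Below, $Z$ is a $d\times r$ matrix of independent standard complex Gaussians, with $\mathbb E|Z_{ij}|^2=1$. Gradients are taken in the real and imaginary parts of its entries. The scores come from the following lemma, which is proved in Section V.

**Lemma 3.** *Let $0<\delta<1$ and $\nu>0$. Let $\Pi$ be a projector of rank $k\ge r$, and let $Q\ge0$ be supported on its range. There is a smooth function $g:\mathbb C^{d\times r}\to\mathbb R$ with the following property. For any $X$ with $\|X\|_2=1$, put*

$$
b=B(XX^\dagger,Q)^2,\qquad G(Z)=g\big(X+Z/\sqrt\nu\big)+2\operatorname{Re}\operatorname{Tr}(X^\dagger Z)/\sqrt\nu .
$$

*Then*

$$
|\mathbb EG-b|\le\delta b+\frac{\alpha k^2+C}{\nu},\qquad
|\nabla G|^2\le\frac C{\nu^2}\big(\nu b+k^2+\|\Pi Z\|_2^2\big). \tag{6}
$$

*Here $C\ge1$, and either of the following can be arranged:*

*(i) $\alpha=18/\delta$, with $C$ absolute;*

*(ii) $\alpha=\delta$, with $C$ depending only on $\delta$.*

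**Step 1: Gaussian data.** We use the random purification channel of Tang, Wright and Zhandry [18], as stated in [12, Theorem 1.1]. For every $N$, it maps $N$ copies of any state $\rho$ of rank at most $r$ to $\mathbb E\,|X\rangle\langle X|^{\otimes N}$. Here $X\in\mathbb C^d\otimes\mathbb C^r$ is a uniformly random purification, which we view as a matrix with $XX^\dagger=\rho$.

Take $N$ to be Poisson with mean $\nu=q/2$. The output, as a state on the symmetric Fock space, is a mixture of coherent states with amplitudes $\sqrt\nu X$. (A uniform global phase is absorbed into $X$.) Heterodyne detection and rescaling give

$$
Y=X+Z/\sqrt\nu .
$$

By Chebyshev's inequality, $N>q$ has probability at most $2/q$. In that case we report an arbitrary estimate. This adds at most $2/q$ to the risk of the ideal procedure, which we now analyze conditionally on $X$.

**Step 2: a surrogate loss.** Let $m=\lceil20/\varepsilon\rceil$ and $k=\min\{d,(m^2+1)r\}$. Enlarge each outcome to $y=(x,\theta)$ with $\theta\in\{1/m,\dots,1\}$, and put $M_y=M_x/m$. Let $\Pi_y$ project onto $k$ leading eigenvectors of $\sigma_x$. Define

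$$
Q_y=\theta^2\Pi_y\sigma_x\Pi_y,\qquad
\ell_y=B(\rho,Q_y)^2+\theta^2-\operatorname{Tr}Q_y=1+\theta^2-2\|\sqrt{Q_y}\sqrt\rho\|_1 .
$$

Write $F=F(\rho,\sigma_x)$ and

$$
b_0=B(\rho,\theta^2\sigma_x)^2=1-F+(\theta-\sqrt F)^2 .
$$

Since $Q_y\le\theta^2\sigma_x$, we always have $\ell_y\ge b_0\ge1-F$.

We claim that also $\ell_y\le(1+4/m)b_0$. This is clear if $k=d$. Otherwise, choose $X'$ with $X'X'^\dagger=\rho$ and $\|X'-\theta\sqrt{\sigma_x}\|_2^2=b_0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\theta^2\sigma_x$. As $X'$ has rank at most $r$, the Eckart–Young theorem gives $\sum_{i>r}\lambda_i\le b_0$. Hence

$$
\lambda_{k+1}\le \frac{b_0}{m^2r},\qquad \|\Pi_y^\perp X'\|_2\le2\sqrt{b_0}.
$$

It follows that

$$
\ell_y-b_0\le2\|\Pi_y^\perp\theta\sqrt{\sigma_x}X'\|_1\le2\sqrt{r\lambda_{k+1}}\,\|\Pi_y^\perp X'\|_2\le4b_0/m,
$$

which proves the claim.

Let $y(x)$ use the smallest grid value $\theta\ge\sqrt F$. Then $(\theta-\sqrt F)^2\le(1-F)/m$. With $n_x=\operatorname{Tr}N_x\rho^{\otimes n}$, we conclude that

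$$
\sum_xn_x\ell_{y(x)}\le(1+4/m)(1+1/m)\,R(\rho|\tau). \tag{7}
$$

The choice $y(x)$ depends on $\rho$, but it is used only in the analysis.

**Step 3: the protocol.** Fix $\delta\le\varepsilon/24$. Apply Lemma 3 to $(\Pi_y,Q_y)$ and add the constant $\theta^2-\operatorname{Tr}Q_y\ge0$. This gives functions $g_y$ and $G_y$ that satisfy (6) with $\ell_y$ in place of $b$.

Put $\beta=\delta\nu/C$. After observing $Y$, perform the quotient measurement of $e^{-\beta g_y(Y)}M_y$ on the $n$ copies. On outcome $y=(x,\theta)$, report $\sigma_x$. Let $p_y(Z)$ be the outcome probabilities.

The difference $G_y(Z)-g_y(Y)$ does not depend on $y$. By Lemma 2(b), we may therefore compute $p_y$ from the scores $\beta G_y$. Now combine Lemma 2(b), the inequality

$$
\sum_ye^{-\beta G_y}M_y\ge\frac1m\sum_xe^{-\beta G_{y(x)}}M_x,
$$

and (5). For every $Z$, this gives

$$
\sum_yp_yG_y\le\sum_xn_xG_{y(x)}+\frac{K+\log m}\beta. \tag{8}
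$$

**Step 4: no overfitting.** Put $h_y=\|\Pi_yZ\|_2^2$ and define

$$
\bar\ell=\mathbb E\sum_yp_y\ell_y,\qquad \bar h=\mathbb E\sum_yp_yh_y,\qquad U=\nu\bar\ell+k^2+\bar h .
$$

Apply Lemma 2(c) to each coordinate of $Z$ and use (6):

$$
\mathbb E\sum_y\frac{|\nabla p_y|^2}{p_y}\le\beta^2\,\frac{CU}{\nu^2}=\frac{\delta^2U}C .
$$

Let $Z_s=sZ+\sqrt{1-s^2}\,Z'$, where $Z'$ is an independent copy of $Z$. For smooth functions with polynomially bounded gradients, the Gaussian covariance identity [19] reads

$$
\operatorname{Cov}(p,f)=\frac12\int_0^1\mathbb E\langle\nabla p(Z),\nabla f(Z_s)\rangle\,ds .
$$

By Cauchy–Schwarz, any family $f_y$ of such functions satisfies

$$
\Big|\mathbb E\sum_yp_y(f_y-\mathbb Ef_y)\Big|\le\frac\delta2\sqrt{\frac UC}\;\sup_s\Big(\mathbb E\sum_yp_y(Z)\,|\nabla f_y(Z_s)|^2\Big)^{1/2}. \tag{9}
$$

Note also that

$$
\mathbb E\sum_yp_y(Z)h_y(Z_s)=s^2\bar h+(1-s^2)kr\le\bar h+k^2 .
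$$

We use (9) twice. First take $f_y=h_y$, for which $|\nabla h_y|^2=4h_y$. This gives $\bar h\le kr+\delta U$, and hence $U\le2\nu\bar\ell+4k^2$.

Next take $f_y=G_y$. By (6), the expectation on the right of (9) is at most $2CU/\nu^2$. Thus

$$
\Big|\mathbb E\sum_yp_y(G_y-\mathbb EG_y)\Big|\le\frac{\delta U}\nu\le2\delta\bar\ell+\frac{4\delta k^2}\nu. \tag{10}
$$

**Step 5: conclusion.** Take expectations in (8), and insert (10) and the first bound in (6):

$$
(1-3\delta)\bar\ell\le(1+\delta)\sum_xn_x\ell_{y(x)}+\frac{(2\alpha+4\delta)k^2+2C+C(K+\log m)/\delta}{\nu}.
$$

This holds for every $X$, and by Step 2 the conditional risk is at most $\bar\ell$. By (7), the resulting coefficient of $R(\rho|\tau)$ is at most

$$
(1+\varepsilon/3)(1+\varepsilon/5)(1+\varepsilon/20)\le1+\varepsilon .
$$

For (3), use case (ii) of Lemma 3 with $\delta=\varepsilon/(24(m^2+1)^2)$. The term in $k^2$ is then at most $24\delta k^2/q\le\varepsilon r^2/q$. For the second protocol, use case (i) with $\delta=\varepsilon/24$ and note that $k^2=O(r^2/\varepsilon^4)$. In both cases, the $2/q$ from Step 1 is absorbed into the constant. ∎

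### D. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Take $\bar\tau=\mathbb E_\rho\tau_\rho$ and average Theorems 1 and 2 over the prior. In the pure case, use

$$
\inf_{\eta>0}\big[(1+\eta)a+(1+1/\eta)b\big]=(\sqrt a+\sqrt b)^2.\qquad∎
$$

*Proof of Corollary 2.* For a spectrum $p$, let $R^*(p)$ be the optimal $n$-copy risk for the Haar measure on its unitary orbit. An invariant prior is a mixture of such measures, so $R_n^*\ge\mathbb E\,R^*(p)$.

Round each spectrum to $p'_i\propto\lceil rn^2p_i\rceil$. There are at most $(rn^2+1)^r$ results. The state $\rho'$ with the eigenvectors of $\rho$ and spectrum $p'$ satisfies $\rho'\ge(1-n^{-2})\rho$. So their $n$-th tensor powers are within trace distance $1/n$. Since $\sqrt{1-F}$ is a metric, their fidelities with any estimate differ by at most $2/n$. The risks of any protocol at $\rho$ and $\rho'$ therefore differ by at most $3/n$.

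For each $p'$, twirl a nearly optimal protocol over the unitary group and round its estimates to a fine finite set. This gives a protocol with risk at most $R^*(p')+2/n$ on the whole orbit of $p'$. Its risk at $\rho$ is at most $R^*(p)+8/n$.

Apply Theorem 2 to this list, with uniform weights, $q=\lceil\varepsilon n\rceil$, and $\varepsilon^2$ in place of $\varepsilon$. ∎

## V. Analytic Continuation of the Bures Distance and Lemma 3

It remains to estimate a Bures distance with a bias well below the noise level. We add further noise at several strengths and extrapolate back to zero noise, as in the simulation–extrapolation method of Cook and Stefanski [20]. Related results on estimating fidelities and spectra with few copies appear in [21, 22]. Here we also need an error that scales with the distance itself, and a gradient bound.

Identify the range of $\Pi$ with $\mathbb C^k$. For $a>0$ and $A\in\mathbb C^{k\times r}$, define the smooth function

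$$
\varphi(A)=B(AA^\dagger+a,\;Q+a)^2 .
$$

The description of $B$ by factorizations shows that $\sqrt\varphi$ is $1$-Lipschitz for $\|\cdot\|_2$. It also shows that

$$
\big|\sqrt{\varphi(A)}-B(AA^\dagger,Q)\big|\le2\sqrt{ka}. \tag{11}
$$

**Proposition 2.** *For all $A$ and $W\ne0$, the function $z\mapsto\varphi(A+zW)$ of a real variable extends holomorphically to the disc $|z|\,\|W\|<\sqrt a/5$. Its modulus there is at most $2\varphi(A)+ka$.*

*Proof.* Put

$$
P=AA^\dagger+a,\qquad \tilde Q=Q+a,\qquad \Gamma_v=(P+v^2\tilde Q^{-1})^{-1},
$$

$$
\Delta=z(WA^\dagger+AW^\dagger)+z^2WW^\dagger,\qquad N_v=\Gamma_v^{1/2}\Delta\,\Gamma_v^{1/2}.
$$

For real $z$, the identity $\pi\sqrt\lambda=\int_0^\infty\log(1+\lambda/v^2)\,dv$ gives

$$
\varphi(A+zW)-\varphi(A)=\operatorname{Tr}\Delta-\frac2\pi\int_0^\infty\operatorname{Tr}\log(1+N_v)\,dv. \tag{12}
$$

Since $\Gamma_v\le P^{-1}$, we have $\|\Gamma_v^{1/2}A\|\le1$ and $\|\Gamma_v^{1/2}\|\le a^{-1/2}$. For complex $z$ in the disc, this implies

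$$
\|N_v\|\le\tfrac12,\qquad \|N_v\|_2^2\le\tfrac a4\operatorname{Tr}\Gamma_v .
$$

So the right side of (12) is holomorphic there, and $|\operatorname{Tr}\log(1+N_v)-\operatorname{Tr}N_v|\le\|N_v\|_2^2$.

Now let

$$
T=\frac2\pi\int_0^\infty\Gamma_v\,dv=\tilde Q^{1/2}\big(\tilde Q^{1/2}P\tilde Q^{1/2}\big)^{-1/2}\tilde Q^{1/2}.
$$

Then $TPT=\tilde Q$ and $\operatorname{Tr}TP=\|P^{1/2}\tilde Q^{1/2}\|_1$. Therefore

$$
\varphi(A)=\|(1-T)A\|_2^2+a\|1-T\|_2^2 .
$$

The right side of (12) equals $\operatorname{Tr}(1-T)\Delta$, up to an error of at most

$$
\tfrac a4\operatorname{Tr}T\le\tfrac14\Big(ka+\sqrt{ka\,\varphi(A)}\Big).
$$

By Cauchy–Schwarz, $|\operatorname{Tr}(1-T)\Delta|\le(\frac25+\frac1{25})\sqrt{ka\,\varphi(A)}$. These two bounds sum to at most $\varphi(A)+ka$. ∎

**Proposition 3.** *Let $0<\kappa\le1$, and let $\Omega$ be the open $\kappa/25$-neighbourhood of $[0,2]$ in $\mathbb C$. There are finitely many points $t_j\in[1,2]$ and real numbers $c_j$ with $\sum_jc_j=1$ such that*

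$$
\Big|f(0)-\sum_jc_jf(t_j)\Big|\le\kappa\sup_\Omega|f|
$$

*for every bounded holomorphic $f$ on $\Omega$ that is real on $[0,2]$.*

*Proof.* Assume $\sup|f|\le1$. Let $\zeta$ map $\Omega$ conformally onto the unit disc, with $\zeta(1)=0$. The Taylor coefficients of $f\circ\zeta^{-1}$ are bounded by one. So its Taylor polynomial of some degree depending only on $\kappa$, evaluated at $\zeta(0)$, is within $\kappa/2$ of $f(0)$.

That value is $f(1)$ plus a fixed linear combination of derivatives of $f$ at $1$. By Cauchy's estimates, forward difference quotients approximate these derivatives uniformly in $f$, and they vanish on constants. Choose a step small enough to add an error of at most $\kappa/2$, and take real parts of the coefficients. ∎

*Proof of Lemma 3.* Let $a=\kappa^2k/\nu$. In case (i), take $\kappa=1$ and a single term $c_1=t_1=1$. In case (ii), take $\kappa=\delta/600$ and the $c_j,t_j$ of Proposition 3. Define

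$$
g(Y)=\sum_jc_j\,\mathbb E_{Z'}\,\varphi\Big(\Pi Y+\sqrt{(t_j^2-1)/\nu}\;\Pi Z'\Big)+1-\|\Pi Y\|_2^2+\frac{kr}\nu .
$$

Put $A=\Pi X$, $W=\Pi Z/\sqrt\nu$ and $b_1=B(AA^\dagger,Q)^2$, so that $b=b_1+\|\Pi^\perp X\|_2^2$. Apart from the sum over $j$, the function $G$ consists of

$$
\|\Pi^\perp X\|_2^2+\frac2{\sqrt\nu}\operatorname{Re}\operatorname{Tr}(X^\dagger\Pi^\perp Z)-\|W\|_2^2+\frac{kr}\nu. \tag{13}
$$

*The gradient.* We have $|\nabla\varphi|\le2\sqrt\varphi$. Together with (11), (13) and the Lipschitz property, this gives

$$
\sqrt\nu\,|\nabla G|\le2\Big(1+\sum_j|c_j|\Big)\Big(\sqrt b+\frac{4k}{\sqrt\nu}+\|W\|_2\Big).
$$

This is the second bound in (6).

*The bias.* By (13),

$$
\mathbb EG-b=\mathbb E\sum_jc_j\varphi(A+t_jW)-b_1 .
$$

In case (i), $|\sqrt{\varphi(A+W)}-\sqrt{b_1}|\le e$, where $e=2k/\sqrt\nu+\|W\|_2$ satisfies $\mathbb Ee^2\le9k^2/\nu$. The bias is thus at most $\delta b+2\,\mathbb Ee^2/\delta\le\delta b+18k^2/(\delta\nu)$.

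In case (ii), write $u=b+k^2/\nu$. By (11),

$$
|\varphi(A)-b_1|\le6\kappa u,\qquad \varphi(A)\le8u .
$$

It remains to bound the mean of $\xi=|\sum_jc_j\varphi(A+t_jW)-\varphi(A)|$.

Suppose first that $\|\Pi Z\|\le5\sqrt k$. Then $\|W\|\le5\sqrt a/\kappa$, and $\varphi(A+sW)\le216u$ for $s\in[0,2]$. Apply Proposition 2 at each point $A+sW$. The local extensions agree on their overlaps, so $\varphi(A+zW)$ extends to $\Omega$ with modulus at most $500u$. Proposition 3 gives $\xi\le500\kappa u$.

The complementary event has probability at most $2e^{-k/2}$. Indeed, a real standard Gaussian $k\times r$ matrix has norm above $\sqrt k+\sqrt r+t$ with probability at most $e^{-t^2/2}$ [23]. Apply this with $t=\sqrt k$ to the real and imaginary parts.

On that event, $\sum_jc_j=1$ and the Lipschitz property give $\xi\le\kappa\varphi(A)+C_\kappa\|W\|_2^2$. By Cauchy–Schwarz, the event contributes at most $2k^2e^{-k/4}/\nu=O(1/\nu)$ to $\mathbb E\|W\|_2^2$.

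Altogether, $|\mathbb EG-b|\le514\,\kappa u+C/\nu\le\delta u+C/\nu$. ∎

## VI. Conclusion

We have shown that tomography protocols can be merged almost as if their measurements were compatible. For pure states, and for any loss given by a bounded observable, the merged protocol obeys the classical exponential-weights bound with its original constants. For mixed states of known bounded rank, the same conclusion holds up to a remainder independent of the dimension and of $n$. Benchmarks computed for many different priors can therefore be approached by one experiment.

Several questions remain. The quotient measurement is collective even when the original protocols are not, and we do not know when it can be implemented efficiently. The constant $C_\varepsilon$ comes from analytic extrapolation and is very large. Finally, Proposition 1(b) shows that some dependence on the rank is needed in Theorem 2, but it does not show that the dependence must be nearly quadratic.
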